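# An $\tilde O(m+n^{2-c})$ Approximation Scheme for the Peng-Wei SDP on Arbitrary Graphs with Fixed $k$, and a Lower Bound under SETH

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The Peng-Wei semidefinite program (SDP) relaxes the ratio cut problem of splitting a graph with $n$ vertices and $m$ edges into $k$ clusters. It has about $n^2/2$ nonnegativity constraints. We show that they can all be satisfied without checking most of them. For every fixed $k$ and $\epsilon>0$ there are $c>0$ and a randomized first-order algorithm that uses $\tilde O(m+n^{2-c})$ arithmetic operations on any graph with nonnegative weights. With high probability it returns a factorization of an exactly feasible matrix whose value is at most $1+\epsilon$ times the optimum. We also show that, under the randomized Strong Exponential Time Hypothesis (SETH), $c$ must tend to $0$ with $\epsilon$. This holds already for $k=2$ and $m\le n\log^2n$.

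## 2 Introduction

Graph-based clustering looks for a partition of a similarity graph with small ratio cut. Ling and Strohmer [11] applied the relaxation of Peng and Wei [13] to this problem and gave conditions under which it is exact. The relaxation differs from the spectral one only by the constraint $X\ge0$. For fixed $k$ the spectral relaxation can be approximated in nearly linear time, so we ask how much time this constraint really costs.

Eisenach and Liu [5] used Renegar's radial method [14] to solve the SDP in $\tilde O(n^6/(k^2\epsilon))$ operations. They estimate $\tilde O(k^2n^4/\epsilon^2)$ for a direct use of matrix multiplicative weights. Li [9] reports $O(n^4\sqrt{\log n}/\epsilon)$ with a different application of Renegar's method. The radial methods return a feasible $X$ with

$$\langle L,X\rangle-\mathrm{opt}\le\epsilon\,(\langle L,F\rangle-\mathrm{opt}),\tag{1}$$

where $L$ is the Laplacian and $F$ is a fixed interior point with $\langle L,F\rangle=\frac{k-1}{n-1}\mathrm{Tr}L$. On graphs with good clusters, $\langle L,F\rangle$ can exceed the optimum by an arbitrary factor. Nonconvex low-rank methods [18] have cheap iterations, but their guarantees are local and assume a Gaussian mixture.

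We prove two results.

- **Algorithm (Theorem 10).** For fixed $k$ and $\epsilon$, a feasible $X$ with $\langle L,X\rangle\le(1+\epsilon)\mathrm{opt}$ can be found with high probability in $\tilde O(m+n^{2-c})$ operations, where $c=c(k,\epsilon)>0$. Nothing is assumed about the range of the weights, the eigengap or the cluster sizes.
- **Lower bound (Theorem 12).** Under randomized SETH, no single $c>0$ works for all $\epsilon$, even for $k=2$ on sparse graphs. The same is true for the error measure (1).

Our guarantee implies (1) when $\mathrm{opt}\le\frac12\langle L,F\rangle$. Our constants are at least exponential in $\epsilon^{-1/2}$, so the gain over [5, 9] is in the dependence on $n$ and in the scale of the error. The lower bound concerns producing a feasible matrix. It does not concern estimating the optimal value.

The main idea is to measure violated constraints by the Dirichlet energy needed to remove their vertices. If this energy is large, the constraints combine into a separating inequality of bounded width. If it is small, the iterate can be repaired.

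Several tools are borrowed. The outer loop is the sketched multiplicative weights method of Arora and Kale [1]. Repairing a nearly feasible SDP solution was used for constraint satisfaction by Steurer [16]. We also use IMS localization [4], the classical ground state inequality, multiplicative growth of weights as in [12], the filtering arguments of [8] and [10], and hyperplane hashing [3]. The lower bound starts from Rubinstein's theorem on closest pairs [15].

Section 3 states the problem and bounds the cost of extra trace. Section 4 converts approximate solutions into feasible ones. Section 5 gives the algorithm. Section 6 proves both complexity bounds.

### 2.1 Notation

We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, $J=\mathbb 1\mathbb 1^T$ and $\Pi=I-J/n$. The entrywise product is $A\circ B$. A *family* $x=(x_1,\dots,x_n)$ of vectors is identified with the matrix having these rows. Its Gram matrix is $G(x)=xx^T$, and $\|x\|^2=\sum_i|x_i|^2$. Vectors are padded with zeros when necessary.

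We fix $k\ge2$ and $0<\epsilon\le1/4$, and assume $n>k$. Constants in $O(\cdot)$ may depend on $k$ and $\epsilon$, and $\tilde O$ also hides powers of $\log n$. "With high probability" means $1-n^{-C}$ for any desired constant $C$. For the algorithm we count operations on real numbers, including elementary functions and Gaussian samples.

## 3 Problem Formulation

Let $W\ge0$ be a symmetric weight matrix, and let $L=\mathrm{diag}(W\mathbb 1)-W$ have eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. The *energy* of a family is

$$\mathcal E(x)=\langle L,G(x)\rangle=\sum_{i<j}W_{ij}|x_i-x_j|^2.$$

Put $\mathcal D=\{X:X\succeq0,\ X\ge0,\ X\mathbb 1=\mathbb 1\}$ and

$$\mathrm{opt}(t)=\min\{\langle L,X\rangle:X\in\mathcal D,\ \mathrm{Tr}X=t\},\qquad1\le t\le n.\tag{2}$$

The Peng-Wei SDP is the case $t=k$, and $\mathrm{opt}=\mathrm{opt}(k)$. Every $X\in\mathcal D$ satisfies $J/n\preceq X\preceq I$, so $\mathrm{opt}\ge\lambda_k$. The function $\mathrm{opt}(t)$ is convex and nondecreasing, since mixing with $J/n$ lowers both the trace and the cost.

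**Fixing the scale.** If the graph has at least $k$ components, a partition attains $\mathrm{opt}=0$. Otherwise let $\omega$ be the largest number such that the edges of weight at least $\omega$ form fewer than $k$ components. Then $\lambda_k\ge\omega/n^2$. Some partition into $k$ sets cuts only edges of weight at most $\omega$, so $\mathrm{opt}\le n^2\omega$.

We try each power $\alpha$ of $1+\epsilon$ in $[\omega/n^2,4n^2\omega]$, replacing $L$ by $L/\alpha$. A guess is *good* if $\mathrm{opt}\le1-\epsilon$ after rescaling. From now on $L$ is rescaled, and

$$H=L+I.$$

The matrix $H^{-1}$ is nonnegative with row sums $1$. Systems in $H$ can be solved to relative error $n^{-C}$ in the $H$-norm with $\tilde O(m)$ operations [7].

**The cost of extra trace.** Our repair loses some trace, so we aim slightly above $k$.

**Lemma 1.** *For $0\le t\le1/2$, $\mathrm{opt}(k+t)\le\mathrm{opt}(k)+O(t\lambda_{k+1})$.*

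*Proof.* Let $v_i$ be the rows of a matrix of $k+1$ lowest orthonormal eigenvectors, including the constant one. Let $r_i=|v_i|>0$, let $\theta_{ij}$ be the angle between $v_i$ and $v_j$, and put $g=1/(2k+2)$. The matrix

$$X_{ij}=(1-g)\,r_ir_j\cos^2\theta_{ij}\,\exp\big(-\ln^2(r_i/r_j)/g\big)$$

is nonnegative, has trace $k+\frac12$, and is positive semidefinite by the Schur product theorem. Since $\sum_jr_j^2\cos^2\theta_{ij}=1$, its row sums are at most $(1-g)e^{g/4}\le1-g/2$.

Using $\sin^2\theta\le2(1-\cos\theta)$ and

$$rr'\ln^2(r/r')\le(r-r')^2,\tag{3}$$

we get $X_{ii}+X_{jj}-2X_{ij}\le(1+2/g)|v_i-v_j|^2$.

Let $s=\mathbb 1-X\mathbb 1$. Then $\mathbb 1^Ts\ge gn/2$, and Cauchy–Schwarz gives $(s_i-s_j)^2\le n(X_{ii}+X_{jj}-2X_{ij})$. So $X+ss^T/\mathbb 1^Ts$ lies in $\mathcal D$, has trace at least $k+\frac12$, and costs at most $(1+2/g)^2(k+1)\lambda_{k+1}$. Convexity finishes the proof. ∎

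When $\lambda_{k+1}$ is large we can afford very little extra trace. The next lemma shows that the graph is then well clustered. For a partition $\Gamma_1,\dots,\Gamma_k$ with sizes $n_a\ge1$, let $B=\sum_a\mathbb 1_{\Gamma_a}\mathbb 1_{\Gamma_a}^T/n_a$. Let $\bar x_a$ denote the mean of a family $x$ over $\Gamma_a$.

**Lemma 2.** *In $\tilde O(m)$ operations we can compute a partition and $\eta\in(0,1]$ such that, with high probability, $I-B\preceq\eta H$, and $\eta\lambda_{k+1}=O(1)$ if $\mathrm{opt}\le1$.*

*Proof.* For any partition, the power method finds the least valid $\eta$ within a factor $2$, and $\eta=1$ is always valid. So assume that $\mathrm{opt}\le1$ and that $\eta_*=1/\lambda_{k+1}$ is below a small constant.

Let $P$ project onto the lowest $k$ eigenvectors, and let $X$ be optimal. Then $\mathrm{Tr}(PX)\ge k-\eta_*$. Hence $\|X^{1/2}-P\|^2\le2\eta_*$ and $\mathrm{Tr}X^2\ge k-2\eta_*$. Let $u_i$ be the rows of $X^{1/2}$, so that $r_i=|u_i|\ge n^{-1/2}$. The numbers $D_i=\sum_jX_{ij}|u_i-u_j|^2$ sum to $2\mathrm{Tr}(X-X^2)\le4\eta_*$.

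Put $a=2k+2$, and call $i$ regular if $a^2\sqrt{D_i}\le r_i$. For such $i$, consider the closed ball of radius $a\sqrt{D_i}$ about $u_i$. Its points satisfy $X_{ij}\le r_j^2/(1-1/a)$, and Markov's inequality gives $\sum_{j\in\text{ball}}X_{ij}\ge1-a^{-2}$. Therefore $\sum_{j\in\text{ball}}r_j^2>k/(k+1)$.

Select disjoint balls greedily by increasing radius. At most $k$ are selected, and every regular $u_i$ is within $2a\sqrt{D_i}$ of a selected center. The irregular points have $\sum r_i^2=O(\eta_*)$. So at least half of all points are regular, and some center has norm $O(n^{-1/2})$. Assigning the irregular points to that center gives $k$-means cost $O(\eta_*)$. Thus some partition has $\|(I-B)P\|^2=O(\eta_*)$.

The $k$th eigenvalue of $H^{-1}$ is at least $1/2$, and the next is at most $\eta_*$. So $O(\log n)$ steps of subspace iteration give an orthonormal $V$ with $\|VV^T-P\|^2=O(\eta_*)$. The $k$-means++ algorithm has expected ratio $O(\log k)$ [2]. The best of $O(\log n)$ runs on the rows of $V$ therefore has $\|(I-B)P\|^2=O(\eta_*)$. For this partition and every $z\in\mathbb R^n$,

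$$|(I-B)z|^2\le2|(I-B)Pz|^2+2|(I-P)z|^2=O(\eta_*)\,z^THz.\qquad∎$$

Fix this partition and $\eta$. A *target* is a matrix $X^*\in\mathcal D$ with

$$\langle L,X^*\rangle\le1,\qquad\mathrm{Tr}X^*=k+\tau\eta.$$

By Lemmas 1 and 2, we can fix $\tau=\tau(k,\epsilon)\in(0,\frac12]$ so that a target exists for every good guess.

## 4 SDP Conversion

This section uses a large constant $R$ and a small constant $\delta$. Here constants in $O(\cdot)$ do not depend on $R$ or $\delta$. The symbol $o(1)$ denotes a quantity tending to $0$ with $\delta$, for fixed $k,\epsilon,R$, uniformly over instances.

**The radial step.** Small deficits in the row sums can be removed by moving toward $J/n$, in the spirit of [14].

**Lemma 3.** *Let $Y\succeq0$, $Y\ge0$ and $s=\mathbb 1-Y\mathbb 1\ge0$. Put $\beta=\mathbb 1^Ts/n$. Then $X=J/n+\Pi Y\Pi/(1+\beta)$ lies in $\mathcal D$, with $\langle L,X\rangle\le\langle L,Y\rangle$ and $\mathrm{Tr}X\ge\mathrm{Tr}Y/(1+\beta)$.*

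*Proof.* Expanding gives $(1+\beta)X=Y+(s\mathbb 1^T+\mathbb 1s^T)/n$. All claims follow from the two expressions for $X$. ∎

**Separating the scales.** A *candidate* is a family $u$ whose first coordinate is constantly $n^{-1/2}$, whose other coordinates sum to zero, and which has $\langle H,G(u)\rangle\le k+2$. Write $X=G(u)$ and $r_i=|u_i|\ge n^{-1/2}$.

Join the standard basis vectors $e_0,e_1,e_2,\dots$ by consecutive quarter circles. Let $\chi(r)$ be the point of this path at arc length $\sqrt\epsilon\max\{0,\ln(r\sqrt n/R)\}$. Put

$$\chi_i=\chi(r_i),\qquad\kappa_{ij}=\langle\chi_i,\chi_j\rangle\in[0,1],\qquad K=(k+2)Re^{\pi/\sqrt\epsilon}.$$

The matrix $\kappa$ has rank $O(\log n)$. If $\kappa_{ij}>0$, then $r_i/r_j\le K/(k+2)$. Hence $\sum_j\kappa_{ij}r_ir_j\le K$.

Suppose unit vectors satisfy $|\chi-\chi'|\le\sqrt\epsilon\,|\ln(r/r')|$, and that $|z|\le r$ and $|z'|\le r'$. Then (3) gives the localization inequality

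$$|\chi\otimes z-\chi'\otimes z'|^2=|z-z'|^2+|\chi-\chi'|^2\langle z,z'\rangle\le|z-z'|^2+\epsilon(r-r')^2.\tag{4}$$

A *cover* of $u$ is a set $U\subseteq[n]$ and a vector $b\ge0$ such that $b^THb\le200\delta$, $b_i\ge r_i$ for $i\notin U$, and

$$X_{ij}+2\delta r_ir_j\ge0\qquad(i,j\in U),\tag{5}$$

$$\sum_{j\in U}\kappa_{ij}(X_{ij}+2\delta r_ir_j)\le1+3\delta K\qquad(i\in U).\tag{6}$$

Given a cover, define

$$v_i=(1-b_i/r_i)_+u_i,\qquad x_i=\frac{(v_i,\sqrt{2\delta}\,|v_i|)}{\sqrt{1+3\delta K}},\qquad y_i=\chi_i\otimes x_i.$$

**Lemma 4.** *The matrix $Y=G(y)=\kappa\circ G(x)$ is nonnegative, and $s=\mathbb 1-Y\mathbb 1\ge0$. Moreover, $\mathcal E(y)\le(1+\epsilon)\mathcal E(u)+o(1)$ and, for small $\delta$,*

$$|x_i-u_i|\le b_i+o(1)r_i,\qquad s_i\le\sqrt n\,\big(|x_i-u_i|+O(r_i/R)\big).\tag{7}$$

*Proof.* The vectors $y_i$ vanish outside $U$, so the first claims follow from (5) and (6). Soft thresholding is nonexpansive in $u_i$ and in $b_i$, and so is the map $v_i\mapsto x_i$. Thus $|x_i-x_j|\le|u_i-u_j|+|b_i-b_j|$ and $|x_i|\le r_i$. Now (4) gives the energy bound.

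The first inequality in (7) is immediate, and it gives $\|x-u\|=o(1)$. Consequently

$$\Big|\sum_jy_j-e_0\otimes\sum_ju_j\Big|\le\sqrt n\,\|x-u\|+2\sum_{r_j>R/\sqrt n}r_j=O(\sqrt n/R).$$

We have $|\sum_ju_j|=\sqrt n$ and $\langle u_i,\sum_ju_j\rangle=1$. This proves the second inequality when $r_i\le R/\sqrt n$, because then $\chi_i=e_0$. Otherwise use $s_i\le1$. ∎

**Sealing the clusters.** Lemmas 3 and 4 lose a small constant amount of trace. This is too much when $\eta$ is tiny. We recover the loss by removing the entries that directly connect the centers of different clusters.

Let $C_1,\dots,C_k$ be disjoint sets, called *cores*, of sizes $q_a\ge1$. Let $T$ be the set of remaining vertices, and define

$$\Psi(Y)=\mathrm{Tr}Y-\sum_a\frac1{q_a}\sum_{j\in C_a}\sum_{i\in C_a\cup T}Y_{ij}.$$

If $Y=G(y)$ and $\mu_a$ is the mean of $y$ over $C_a$, then

$$\Psi(Y)=\sum_a\sum_{i\in C_a}|y_i-\mu_a|^2+\sum_{i\in T}\Big(|y_i|^2-\sum_a\langle y_i,\mu_a\rangle\Big).\tag{8}$$

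Put $\gamma=e^{-\pi/(2\sqrt\epsilon)}/30$.

**Lemma 5.** *Let $Y=G(y)\ge0$ and $s=\mathbb 1-Y\mathbb 1\ge0$. Let $\xi$ be sufficiently small in terms of $\epsilon$, and let $\vartheta\le\xi^2$. Suppose that*

$$q_a|\mu_a|^2\ge1-\xi^2,\qquad\sqrt{q_a}\,|y_i-\mu_a|\le3\gamma\ \ (i\in C_a),\qquad\sum_{i\in T}|y_i|^2\le\vartheta,\qquad|T|\le\vartheta n.$$

*Then we can construct a family $y''$ with $G(y'')\ge0$ and $s''=\mathbb 1-G(y'')\mathbb 1\ge0$ such that*

$$\mathcal E(y'')\le(1+\epsilon+O(\xi))\mathcal E(y),\qquad\|y''\|^2\ge k+\Psi(Y)-O(\xi\vartheta),\qquad\mathbb 1^Ts''\le\sum_{i\in T}s_i+O(\xi\vartheta n).$$

*Proof.* **Construction.** Since $Y\preceq I$, the Gram matrix of the vectors $\sqrt{q_a}\mu_a$ is at most $I$. We can therefore append $k$ coordinates to the $\mu_a$ to obtain orthogonal vectors $f_a$ with

$$|f_a|^2=1/q_a,\qquad|f_a-\mu_a|\le\xi/\sqrt{q_a},\qquad\langle y_i,f_a\rangle=\langle y_i,\mu_a\rangle\in[0,1/q_a].$$

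Let $\mathcal B_a$ be the ball of radius $1/(10\sqrt{q_a})$ about $\mu_a$. These balls are disjoint. Points of $\mathcal B_a$ have squared norm at least $1/(2q_a)$, so at most $2\vartheta q_a$ indices of $T$ have $y_i\in\mathcal B_a$.

On $\mathcal B_a$ put $\rho=\sqrt{q_a}|y-\mu_a|$ and $\phi=\sqrt\epsilon\max\{0,\ln(\rho/3\gamma)\}$. This angle vanishes on the core and equals $\pi/2$ on the boundary. Put $\alpha=\cos\phi$ and $\beta=\sin\phi$. Outside the balls put $\alpha=0$ and $\beta=1$. For $y_i\in\mathcal B_a$ define

$$y_i'=\beta_i(1-\xi)y_i+(1-\beta_i)\sigma_af_a,\qquad z_i=\alpha_i(y_i-\mu_a)-(1-\beta_i)h_a,$$

where $\sigma_a$ and $h_a$ are chosen below. Outside the balls, let $y_i'=(1-\xi)y_i$ and $z_i=0$. Place the $z_i$ of different balls in orthogonal spaces, and let $y_i''=(y_i',z_i)$.

Let $q_a'=\sum_{y_i\in\mathcal B_a}(1-\beta_i)\in[q_a,(1+2\vartheta)q_a]$. Choose $h_a$ so that the $z_i$ in $\mathcal B_a$ sum to zero. The terms $y_i-\mu_a$ cancel over the core, so $|h_a|\le\vartheta/\sqrt{q_a}$. Write

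$$S=\sum_iy_i'=(1-\xi)\sum_{i\in T}\beta_iy_i+\sum_aq_a'\sigma_af_a.$$

Choose $\sigma_a>0$ so that $\langle\sigma_af_a,S\rangle=1$. This equation reads $\sigma_a^2q_a'/q_a+\sigma_ag_a=1$, where

$$0\le g_a\le\sum_{i\in T}\langle y_i,\mu_a\rangle\le1-q_a|\mu_a|^2\le\xi^2.$$

Hence $1-\xi\le\sigma_a\le1$.

**Nonnegativity and row sums.** All inner products $\langle y_i',y_j'\rangle$ are nonnegative. Within $\mathcal B_a$ they are at least $1/(2q_a)$, while $|z_i|\le1/(5\sqrt{q_a})$. So $G(y'')\ge0$.

The $z_i$ do not contribute to row sums, so $s_i''=\beta_i(1-(1-\xi)\langle y_i,S\rangle)$. The formula for $S$ gives

$$(1-\xi)\Big(1-s_i-\sum_{j\in T}Y_{ij}\Big)\le\langle y_i,S\rangle\le1+2\vartheta.$$

Thus $s_i''=0$ on the cores, and $0\le s_i''\le s_i+\sum_{j\in T}Y_{ij}+2\xi$ on $T$. Since $\sum_{i,j\in T}Y_{ij}\le\vartheta|T|$, the bound on $\mathbb 1^Ts''$ follows.

**Energy.** Consider the map equal to $(\mu_a+\beta(y-\mu_a),\alpha(y-\mu_a))$ on $\mathcal B_a$ and to $(y,0)$ elsewhere. It is continuous, and (4) shows that it is $\sqrt{1+\epsilon}$-Lipschitz. The map $y_i\mapsto y_i''$ differs from it by

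$$\big(-\xi\beta y+(1-\beta)(\sigma_af_a-\mu_a),\ -(1-\beta)h_a\big).$$

This difference is $O(\xi)$-Lipschitz, because $\beta$ is $O(\sqrt{q_a})$-Lipschitz on $\mathcal B_a$.

**Trace.** Put $\psi(p)=|p|^2-\sum_a\langle p,\sigma_af_a\rangle$. The choice of $\sigma_a$ gives

$$\|y''\|^2=k+\sum_i\big(\psi(y_i')+|z_i|^2\big).$$

On $C_a$ we have $\psi(y_i')=0$ and $\sum|z_i|^2\ge\sum|y_i-\mu_a|^2$.

Now let $i\in T$ and $p=(1-\xi)y_i$. Suppose $y_i\in\mathcal B_a$, and put $d=|p-\sigma_af_a|^2$. Then $d\ge\psi(p)$, because $\langle p,\sigma_af_a\rangle\le|\sigma_af_a|^2$ and $\langle p,f_{a'}\rangle\ge0$ for all $a'$. Also

$$\psi(y_i')=\beta_i\psi(p)-\beta_i(1-\beta_i)d,\qquad|z_i|^2\ge(1-\beta_i^2)d-O(\xi)|y_i|^2.$$

The sum of these is at least $\psi(p)-O(\xi)|y_i|^2$, a bound that also holds outside the balls. Finally, $\psi(p)\ge(1-2\xi)|y_i|^2-\sum_a\langle y_i,\mu_a\rangle$. Comparing with (8) completes the proof. ∎

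**A test for the trace.** We must be able to enforce that $\Psi$ is positive. Call a symmetric matrix $A$ *$\rho$-stable* if there are coefficients $a_{ij},a'_{ij}$ such that every family $z$ satisfies

$$\langle A,G(z)\rangle=\sum_{i,j}a_{ij}\langle z_i,z_j\rangle+\sum_{i,j}a_{ij}'|z_i-z_j|^2,$$

$$\sum_{i,j}|a_{ij}||z_i||z_j|+\sum_{i,j}|a_{ij}'||z_i-z_j|^2\le\rho\langle H,G(z)\rangle.\tag{9}$$

In particular, $-\rho H\preceq A\preceq\rho H$. Define

$$\|z\|_*^2=\|z\|^2+\eta^{-1}\|(I-B)z\|^2\le2\langle H,G(z)\rangle.$$

Suppose that $\eta\le\delta/(2k+4)$, and that $u$ is a candidate with a cover and with

$$n_a|\bar u_a|^2\ge1-\delta\qquad(a\in[k]).\tag{10}$$

Take as cores

$$C_a=\{i\in\Gamma_a:\ |u_i-\bar u_a|\le\gamma/\sqrt{n_a},\ \ b_i\le\gamma/\sqrt{n_a}\}.$$

Define the symmetric matrix $A_\Psi$ by $\langle A_\Psi,Z\rangle=\Psi(\kappa\circ Z)/\eta$.

**Lemma 6.** *Under these assumptions, for small $\delta$:*

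*(a) $|T\cap\Gamma_a|=O(\eta n_a)$, and $\sum_{i\in T}|z_i|^2=O(\eta)\|z\|_*^2$ for every family $z$.*

*(b) $A_\Psi$ is $O(K)$-stable, and $|\langle A_\Psi,G(z)\rangle|=O(K)\|z\|_*^2$. Every target has $\langle A_\Psi,X^*\rangle\ge\tau$.*

*(c) $\|x-u\|_*=o(1)$.*

*Proof.* (a) We have $\|u\|_*=O(1)$ and $\|b\|_*=o(1)$, so $\sqrt{n_a}\,\bar b_a=o(1)$. Markov's inequality gives the first claim. For the second, use $|z_i|^2\le2|\bar z_a|^2+2|z_i-\bar z_a|^2$.

(b) Since $\kappa_{ij}\le1=\kappa_{ii}$, a target has $\Psi(\kappa\circ X^*)\ge\mathrm{Tr}X^*-k=\tau\eta$. Next, $\Psi(\kappa\circ G(z))$ equals

$$\sum_a\frac1{2q_a}\sum_{i,j\in C_a}\Big(|z_i-z_j|^2+|\chi_i-\chi_j|^2\langle z_i,z_j\rangle\Big)+\sum_{i\in T}|z_i|^2-\sum_a\frac1{q_a}\sum_{j\in C_a,\,i\in T}\kappa_{ij}\langle z_i,z_j\rangle.$$

We bound each of the four terms by $O(K\eta)\|z\|_*^2$, with $|z_i||z_j|$ in place of inner products. The first is at most $\|(I-B)z\|^2$, and the third is handled by (a).

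On $C_a$ we have $r_j\ge1/(2\sqrt{n_a})$, so $|\chi_i-\chi_j|^2\le\min\{2,4n_a|u_i-u_j|^2\}$. Also

$$|z_i||z_j|\le2|\bar z_a|^2+|z_i-\bar z_a|^2+|z_j-\bar z_a|^2.$$

Together with $\|(I-B)u\|^2=O(\eta)$, these bound the second term.

In the fourth term, only indices $i$ with $r_i\ge1/(2K\sqrt{n_a})$ contribute for a given $a$. By (a), $T$ has $O(K^2\eta n_a)$ such indices. Cauchy–Schwarz and (a) give the bound.

(c) The vector $p_i=u_i-v_i$ is the projection of $u_i$ onto the ball of radius $b_i$ about the origin. So $\|p\|\le\|b\|$. Since $\bar b_a=o(1)|\bar u_a|$, for $i\in\Gamma_a$ we have

$$\Big|p_i-\bar b_a\frac{\bar u_a}{|\bar u_a|}\Big|\le|b_i-\bar b_a|+\frac{2\bar b_a}{|\bar u_a|}|u_i-\bar u_a|.$$

Thus $\|p\|_*=o(1)$. Replacing vectors by their lengths does not increase $\|\cdot\|_*$, so also $\|x-v\|_*=o(1)$. ∎

**Theorem 7.** *There is a constant $\eta_0>0$, and there are constants $R,\delta$ for each case below, with the following property. Let $u$ be a candidate with $O(\log n)$ columns, with a given cover, and with $\mathcal E(u)\le1+\epsilon$. Suppose that either*

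*(I) $\eta>\eta_0$ and $\|u\|^2\ge k+\tau\eta/2$; or*

*(II) $\eta\le\eta_0$, condition (10) holds, and $\langle A_\Psi,G(u)\rangle\ge\tau/2$.*

*Then $\tilde O(n)$ operations produce a family with $O(\log^2n)$ columns whose Gram matrix is feasible for the Peng-Wei SDP and costs at most $(1+\epsilon)^4$.*

*Proof.* It suffices to reach $\mathcal D$ with trace at least $k$, since we can then mix with $J/n$.

We treat case (II) first, with $\eta_0=\delta/(2k+4)$. Lemma 6(b,c) gives $\Psi(Y)\ge\eta(\tau/2-o(1))$. For $i\in C_a$, (4) gives

$$|y_i-\chi(|\bar u_a|)\otimes\bar u_a|\le|x_i-u_i|+\sqrt2\,|u_i-\bar u_a|.$$

The right side has $\ell_2$ norm $o(1)$ over $C_a$. By (7), each term is at most $((1+\sqrt2)\gamma+o(1))/\sqrt{n_a}$. So for any small fixed $\xi$, Lemma 5 applies with $\vartheta=O(\eta)$ once $\delta$ is small.

By (7), Lemma 6(a,c) and Cauchy–Schwarz, $\sum_{i\in T}s_i=O(\eta n/R)$. Lemmas 5 and 3 therefore give a matrix in $\mathcal D$ with trace at least

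$$k+\eta\big(\tau/2-o(1)-O(\xi)-O(1/R)\big).$$

Choose $R$ large, $\xi$ small, and then $\delta$ small. The trace is then at least $k$, and the cost is at most $(1+\epsilon)^4$. This fixes $\eta_0$.

In case (I) we choose new constants. Lemma 4 gives $\mathrm{Tr}Y\ge k+\tau\eta_0/2-o(1)$ and $\mathbb 1^Ts/n=O(1/R)$. Lemma 3 then suffices, for large $R$ and then small $\delta$.

Every construction acts directly on the factors, which gives the operation count and the number of columns. ∎

## 5 Algorithm

Fix the constants of Theorem 7 and a sufficiently large constant $\rho$. A *separator* for a candidate $u$ is a $\rho$-stable matrix $A$ such that $\langle A,G(u)-X^*\rangle\ge1/\rho$ for every target $X^*$.

### 5.1 Covering violated constraints

Call a pair $(i,j)$ *bad* if $X_{ij}<-\delta r_ir_j$. We use two rules that assign a matrix $N(U)$ to each subset $U$ of a starting set $U_0$.

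- **Pair rule** (sign $-$). Given a list of bad pairs, $N(U)$ is the symmetric adjacency matrix of the listed pairs inside $U$.
- **Row rule** (sign $+$). Assume (5) holds on $U_0$. Let $O(U)$ be the set of $i\in U$ violating (6). Then $N(U)$ is the symmetric part of the matrix $\big(\kappa_{ij}\mathbf 1[i\in O(U),\,j\in U]\big)$.

In both rules, $N(U)$ has entries in $[0,1]$, is supported on $U\times U$, and is entrywise increasing in $U$. If it is nonzero, then $r^TN(U)r\ge1/n$.

Write $N^D$ for $N$ with the rows and columns in $D$ set to zero. With the sign of the rule, every $D$ and every $X^*\in\mathcal D$ satisfy

$$\pm\langle N^D,X-X^*\rangle\ge\delta\,r^TNr-r^T(N-N^D)r.\tag{11}$$

For pairs this follows from $X^*\ge0$. For rows, $\langle N^D,X^*\rangle\le|O(U)|$, whereas the failure of (6) gives $\langle N,X\rangle\ge|O(U)|+\delta r^TNr$. Now use $|X_{ij}|\le r_ir_j$.

**Algorithm 1: Cover or Separate**

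1. Inputs: a candidate $u$, a set $U_0$ and a rule $N$. Set $U\leftarrow U_0$, $M\leftarrow0$, $b\leftarrow0$ and $t\leftarrow\delta/((k+2)n^2)$.
2. Iteration: **while** $N(U)\ne0$

   (a) $M\leftarrow M+tN(U)$, $\ t\leftarrow2t$, $\ b\leftarrow H^{-1}Mr$.

   (b) If $r^TMr>\delta$, output $\pm M^D$ for $D=\{i:b_i>16r_i/\delta\}$ and terminate.

   (c) $U\leftarrow\{i\in U:b_i<r_i\}$.
3. Output $(U,b)$.

**Lemma 8.** *Algorithm 1 stops after $O(\log n)$ iterations. It returns either a separator, or a pair $(U,b)$ with $N(U)=0$, $b\ge0$, $b\ge r$ on $U_0\setminus U$, and $b^THb\le4\delta$.*

*Proof.* Each iteration adds at least $t/n$ to $w=r^TMr$, and $t$ doubles. This bounds the number of iterations.

Put $\nu=Mr=Hb$. The first iteration gives $b\le r$. In later iterations, monotonicity of $N$ shows that $M$ at most triples entrywise. Since $H^{-1}\ge0$, the vector $b$ is nondecreasing and also at most triples. So $b_{\rm old}+b_{\rm new}\le4r$ on the current set $U$, which supports the increment $\Delta\nu$. The increment of $b^THb$ is therefore

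$$\Delta\nu^T(b_{\rm old}+b_{\rm new})\le4\,\Delta\nu^Tr.$$

Thus $b^THb\le4w$ throughout, which settles the output in step 3.

In step 2(b),

$$r^T(M-M^D)r\le2\sum_{i\in D}r_i\nu_i\le\frac\delta8\,b^T\nu\le\frac{\delta w}2.$$

Summing (11) over the iterations gives $\pm\langle M^D,X-X^*\rangle\ge\delta w/2\ge\delta^2/2$.

For stability, let $z$ be any family and put $g_i=|z_i|$. Then

$$\sum_{i,j}M^D_{ij}g_ig_j\le\sum_{i\notin D}\frac{\nu_i}{r_i}g_i^2\le\frac{16}\delta\sum_{b_i>0}\frac{\nu_i}{b_i}g_i^2\le\frac{16}\delta\,g^THg\le\frac{16}\delta\langle H,G(z)\rangle.$$

The third step is the ground state inequality. On each component of the graph, $b$ is either identically zero or positive. Where it is positive,

$$g^THg-\sum_i\frac{(Hb)_i}{b_i}g_i^2=\sum_{i<j}W_{ij}b_ib_j\Big(\frac{g_i}{b_i}-\frac{g_j}{b_j}\Big)^2\ge0.\qquad∎$$

### 5.2 Finding the negative entries

**Lemma 9.** *There is a constant $c\in(0,1/4)$ such that, for a candidate with $O(\log n)$ columns, $\tilde O(m+n^{2-c})$ operations produce a separator or a cover with high probability. The separator can be applied to a vector in $\tilde O(n^{2-c})$ operations.*

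*Proof.* We call Algorithm 1 three times and stop if any call returns a separator.

First sample $\lceil2n^{3/2}\rceil$ uniform ordered pairs, and apply the pair rule on $[n]$ to the bad ones. Let $U_1$ be the resulting set. A fixed set containing at least $n^{3/2}$ bad pairs has none of them sampled with probability at most $e^{-2n}$. By a union bound over all $2^n$ sets, $U_1$ contains fewer than $n^{3/2}$ bad pairs.

Next, hash each $u_i$ with $i\in U_1$ to its signs against $\ell=\lfloor\frac14\log_2n\rfloor$ Gaussian vectors. Say that two indices collide if their sign patterns are opposite. Vectors at angle $\theta$ collide with probability $(\theta/\pi)^\ell$. Put

$$p_1=\arccos(-2\delta)/\pi>p_2=\arccos(-\delta)/\pi>1/2.$$

A batch of $\lceil p_1^{-\ell}\rceil$ independent hashes finds a given pair violating (5) with probability at least $1-1/e$. Its expected number of collisions is at most

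$$2n^2(p_2/p_1)^\ell+2n^{7/4}=O(n^{2-c}).$$

Abort a batch if it exceeds four times this bound. With high probability, $O(\log n)$ batches list every pair in $U_1$ that violates (5). Apply the pair rule on $U_1$ to the bad pairs found. The resulting set $U_2$ satisfies (5).

Finally, apply the row rule on $U_2$. Since $\kappa$ and $X$ have factorizations with $O(\log n)$ columns, computing $O(U)$ and multiplying by $N(U)$ take $\tilde O(n)$ operations. The last set $U$ and the sum of the three vectors $b$ form a cover, with $b^THb\le36\delta$. ∎

### 5.3 The first-order method

For $Z\succeq0$ with trace $1$, put

$$X(Z)=J/n+(k+1)\,\Pi H^{-1/2}ZH^{-1/2}\Pi.$$

Every target has this form. Indeed, $\langle H,X^*-J/n\rangle\le k+1$, and the unused trace of $Z$ can be placed in the direction $\mathbb 1$.

**Algorithm 2: Peng-Wei Solver for One Guess**

1. Inputs: the rescaled Laplacian, and the partition and $\eta$ of Lemma 2. Set $\beta=1/(8(k+1)\rho^2)$ and $\Sigma\leftarrow0$.
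2. Iteration: **for** $t=1,\dots,\lceil\beta^{-2}\ln n\rceil$

   (a) Draw $g$ with $O(\log n)$ independent $\mathcal N(0,H^{-1})$ columns. Compute $z=\exp(-\frac\beta{2\rho}H^{-1}\Pi\Sigma\Pi)\,g$ and scale it so that $\langle H,G(z)\rangle=k+1$. Put $u=(n^{-1/2}\mathbb 1,\Pi z)$.

   (b) If $\mathcal E(u)>1+\epsilon$, take $A_t=L$.

   (c) Otherwise, in case (I), take $A_t=-I$ if $\|u\|^2<k+\tau\eta/2$. In case (II), take $A_t=-\mathbb 1_{\Gamma_a}\mathbb 1_{\Gamma_a}^T/n_a$ if (10) fails for some $a$.

   (d) If no $A_t$ has been chosen, run Lemma 9. If it returns a separator, take that as $A_t$.

   (e) If it returns a cover, and in case (II) we have $\langle A_\Psi,G(u)\rangle<\tau/2$, take $A_t=-A_\Psi$.

   (f) If no $A_t$ has been chosen, output the solution of Theorem 7 and terminate. Otherwise set $\Sigma\leftarrow\Sigma+A_t$.
3. Report failure.

Every $A_t$ is a separator. The matrices in (b) and (c) are $1$-stable, and (d) and (e) are covered by Lemmas 9 and 6(b). Only the margin for (10) remains to be checked. For a target, the $k$ numbers $\mathbb 1_{\Gamma_a}^TX^*\mathbb 1_{\Gamma_a}/n_a$ are at most $1$, and they sum to at least $k-(k+2)\eta$. So each is at least $1-\delta/2$.

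## 6 Computational Complexity

### 6.1 Upper bound

**Theorem 10.** *For every fixed $k\ge2$ and $\epsilon>0$ there are $c>0$ and a randomized algorithm with the following guarantee. Given a graph with $n>k$ vertices and $m$ edges of arbitrary positive weights, it uses $\tilde O(m+n^{2-c})$ arithmetic operations and returns a matrix $Y$ with $O(\log^2n)$ columns. With probability at least $1-1/n$, the matrix $X=YY^T$ satisfies*

$$X\succeq0,\qquad X\ge0,\qquad X\mathbb 1=\mathbb 1,\qquad\mathrm{Tr}X=k,\qquad\langle L,X\rangle\le(1+\epsilon)\,\mathrm{opt}.$$

*Proof.* Run Algorithm 2 for all guesses and keep the cheapest output. With high probability, every output is feasible by Theorem 7. We show that a good guess does not fail.

Put $M_t=\rho^{-1}H^{-1/2}\Pi A_t\Pi H^{-1/2}$, which has operator norm at most $1$. Let $Z_t$ be $\exp(-\beta\sum_{s<t}M_s)$, normalized to trace $1$. The regret bound of [1] states that, for every $Z\succeq0$ of trace $1$,

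$$\sum_{t\le t_*}\langle M_t,Z_t-Z\rangle\le\beta t_*+\beta^{-1}\ln n.\tag{12}$$

Step 2(a) is a Gaussian projection of the nonconstant part of a Gram factor of $X(Z_t)$, with the normalization estimated from the same sample. By the Johnson–Lindenstrauss lemma, $O(\log n)$ columns preserve all squared distances up to a factor $1\pm\zeta$. They also preserve all inner products up to $\zeta$ times the product of the lengths. Here $\zeta$ is any chosen constant.

By (9), every $\rho$-stable form then changes by at most $\zeta\rho(k+2)$, even if it is chosen after seeing $u$. Take $\zeta$ so that this is at most $1/(2\rho)$. Then $\langle A_t,X(Z_t)-X^*\rangle\ge1/(2\rho)$ for a target $X^*$. If all $t_*=\lceil\beta^{-2}\ln n\rceil$ iterations produced separators, (12) would give

$$\frac{t_*}{2\rho}\le2(k+1)\rho\beta t_*=\frac{t_*}{4\rho},$$

a contradiction. The smallest good guess therefore gives approximation ratio $(1+\epsilon)^5/(1-\epsilon)$, and we rescale $\epsilon$.

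It remains to count operations. Write $H=E^TE$, where $E$ stacks the weighted incidence matrix and $I$. Then $H^{-1}E^T$ maps a standard Gaussian to $\mathcal N(0,H^{-1})$. The exponent in step 2(a) has norm $O(\log n)$ in the $H$-norm, so $O(\log n)$ Taylor terms give error $n^{-C}$. Each term needs one solve in $H$ and one product with each stored separator. The matrix $A_\Psi$ is a multiple of $I$ plus a factored matrix of rank $O(\log n)$. There are $O(\log n)$ guesses and $O(\log n)$ iterations per guess, so Lemma 9 gives the total.

We described the solves as exact. An error $n^{-C}$ in the $H$-norm changes stable forms negligibly. It also changes each ratio $b_i/r_i$ negligibly, because $H\succeq I$ and $r_i\ge n^{-1/2}$. In Algorithm 1 we return twice the positive part of the computed $b$, which the constant $200$ in the definition of a cover allows. Theorem 7 is applied to the computed $u$ and $b$, so feasibility remains exact. ∎

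### 6.2 Lower bound

The notation in this subsection is independent of Sections 4 and 5. We use the following result [15].

> Under SETH, for every $c_0>0$ there is $\epsilon_0>0$ such that the minimum Hamming distance between two sets of $N$ points in $\{0,1\}^{O(\log N)}$ cannot be approximated within $1+\epsilon_0$ in time $O(N^{2-c_0})$.

Under randomized SETH this applies to randomized algorithms.

A *$(c,\epsilon)$-solver* receives a graph with integer weights and at most $n\log^2n$ edges. It runs in time $O(n^{2-c})$. With probability at least $1-1/n$, it returns a feasible $X$ for $k=2$ that satisfies either $\langle L,X\rangle\le(1+\epsilon)\mathrm{opt}$ or (1).

The output may have any representation from which its diagonal, and its product with a vector, can be computed within the same time bound. Only $O(\log n)$ bits of precision are needed, since the thresholds below have constant slack.

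Fix a distance $t\ge1$ and two point sets. A pair with one point from each set is *close* if its distance is at most $t$, and *far* if its distance exceeds $(1+\epsilon_0)t$.

**Lemma 11.** *For $c,\epsilon_0\in(0,1)$ there is $\epsilon>0$ such that a $(c,\epsilon)$-solver gives the following procedure on two sets of $N$ points of logarithmic dimension. It runs in time $\tilde O(N^{2-c/2})$ and errs with probability $\tilde O(1/N)$. It either reports that some pair is not far, or marks at most $N/4$ points so that every close pair contains a marked point.*

*Proof.* **Encoding the points.** We use random parities, as in [6]. Include each coordinate independently with probability $p$, where $1-2p=2^{-1/t'}$ and $t'=(1+\epsilon_0/2)t$. The $\pm1$ parities of two points at distance $d$ then have correlation $2^{-d/t'}$.

Take $D=q\ell$ independent parities, where $\ell=\lceil\frac c8\log_2N\rceil$ and $q\ge4$ is a large constant. Negate them on the second set. This gives vectors $x_i\in\{\pm1\}^D$, each divided into $q$ blocks of length $\ell$. By Hoeffding's inequality, there is $\gamma=\gamma(\epsilon_0)\in(0,1)$ such that, with high probability:

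- close pairs have $\langle x_i,x_j\rangle\le-(\frac12+\gamma)D$;
- far pairs, and pairs within one set, have $\langle x_i,x_j\rangle\ge-D/2$.

Let $\mathbb F$ be the field of order $2^\ell$. Choose distinct $\alpha_1,\dots,\alpha_q\in\mathbb F$ and independent random bijections $\pi_a:\mathbb F\to\{\pm1\}^\ell$. For each $s\in\mathbb F^2$, make a copy of all $2N$ points by multiplying block $a$ entrywise by $\pi_a(s_1+\alpha_as_2)$. These copies are the *ordinary* vertices. Add equally many *dummy* vertices carrying the zero vector. In total there are $n=4N\cdot4^\ell=O(N^{1+c/4})$ vertices, with vectors $z_i$.

For two distinct copies, the arguments of $\pi_a$ agree for at most one $a$. In the other blocks, the products of the two masks are independent and uniform on the strings other than $\mathbb 1$. So two vectors from distinct copies have inner product below $-D/2$ with probability at most $2e^{-D/32}$. For large $q$, with high probability no such pair exists.

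Any two distinct blocks are jointly uniform over the ordinary vertices. Hence the matrix $V$ with rows $\sqrt{2/n}\,z_i$ satisfies $V^TV=I$ and $V^T\mathbb 1=0$. Put

$$X^0=J/n+VV^T/D,\qquad\text{so that}\qquad nX^0_{ij}=1+2\langle z_i,z_j\rangle/D.$$

If all pairs are far, then $X^0$ is feasible for $k=2$. A close pair gives $nX^0_{ij}\le-2\gamma$ in every copy.

**Encoding a linear objective.** Let $Q$ be a symmetric $D\times D$ matrix of operator norm at most $1$, with blocks $Q_{aa'}$. Let $\theta>0$ be small. Draw a random edge $(i,j)$ as follows.

- With probability $3/4$, take a uniform ordered pair containing a dummy.
- Otherwise choose $a,a'$ uniformly. Draw standard Gaussians $g,g'\in\mathbb R^\ell$ with cross-covariance $\theta Q_{aa'}$. Choose $i$ uniformly among ordinary vertices whose block $a$ is $\mathrm{sign}(g)$. Choose $j$ in the same way from $a'$ and $g'$.

Both endpoints are uniform, and they are independent when $\theta=0$.

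For $h\perp\mathbb 1$, let $f_a(g)$ be the mean of $h$ over the ordinary vertices whose block $a$ is $\mathrm{sign}(g)$. Let $V_a$ be the corresponding block of columns of $V$. Then

$$\mathbb Ef_a^2\le\frac2n|h|^2,\qquad\mathbb E[f_a(g)g]=\frac2{\sqrt{\pi n}}V_a^Th,\qquad\mathbb E[h_ih_j]=\frac1{4q^2}\sum_{a,a'}\mathrm{Cov}(f_a(g),f_{a'}(g')).$$

Hermite components of different degrees are uncorrelated, and those of degree at least two have correlation at most $\theta^2$. Therefore

$$\Big|\frac n2\mathbb E(h_i-h_j)^2-|h|^2+\frac\theta{\pi q^2}h^TVQV^Th\Big|\le\frac{\theta^2}2|h|^2.$$

Sample $m=\lfloor n\log^2n\rfloor$ independent edges, and let $L$ be their Laplacian multiplied by $n/(2m)$. It is a sum of independent positive semidefinite matrices of norm at most $n/m$. By the matrix Chernoff bound [17], it is within $\theta^2/2$ of its mean in operator norm, with high probability. Every feasible $X$ has $X-J/n\succeq0$ with trace $1$, so

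$$\Big|\langle L,X\rangle-1+\frac\theta{\pi q^2}\langle Q,V^TXV\rangle\Big|\le\theta^2.$$

Take $\epsilon=\theta^2$. Both $\mathrm{opt}$ and $\langle L,F\rangle$ are at most $2$, so the solver has additive error at most $2\theta^2$. If $X^0$ is feasible, its output therefore satisfies

$$\langle Q,I/D-V^TXV\rangle\le\xi:=4\pi q^2\theta.\tag{13}$$

Choose $\theta$ so that $\xi=\gamma^2/1000$.

**Approaching $X^0$.** Choose successive matrices $Q$ by online projected gradient ascent [19] on the operator norm ball, starting at $0$. The payoff is the left side of (13). The ball has Frobenius radius $\sqrt D$, and the gradients have Frobenius norm at most $2$. So the average regret after $\lceil4D/\xi^2\rceil$ rounds is at most $\xi$.

Let $\bar X$ be the average output. It is feasible. Put $M=V^T\bar XV$. If $X^0$ is feasible, then (13) shows that $I/D-M$ has trace norm at most $2\xi$. If this norm exceeds $3\xi$, report that some pair is not far.

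**Marking.** Otherwise put $\bar Y=\bar X-J/n$. Let $M'$ be $M$ with each eigenvalue $\mu$ replaced by $\max\{\mu,1/D\}$, and let $S=\bar YVM'^{-1/2}$. Since $M'\succeq V^T\bar YV$, we have $SS^T\preceq\bar Y$. So $\bar Y$ has Gram vectors extending the rows $S_i$.

The squared distance of the $i$th such vector from the $i$th row $V^{(i)}/\sqrt D$ of $V/\sqrt D$ is

$$d_i=\bar Y_{ii}-2\langle S_i,V^{(i)}\rangle/\sqrt D+|V^{(i)}|^2/D.$$

These numbers can be computed from the allowed queries. Summing over $i$ gives

$$\sum_id_i\le2-2\sum_\mu\min\{\mu,1/D\}\le6\xi.$$

Mark $i$ if $d_i>\gamma^2/(9n)$. Since $|V^{(i)}|^2/D\le2/n$, unmarked vertices $i,j$ satisfy $n|\bar X_{ij}-X^0_{ij}|<2\gamma$. But $\bar X\ge0$, so in every copy each close pair has a marked endpoint.

There are $n/(4N)$ copies and at most $54\xi n/\gamma^2$ marks. Some copy therefore has at most $N/4$ marks, and we output those. The procedure makes $O(\log N)$ solver calls and takes time $\tilde O(n^{2-c})=\tilde O(N^{2-c/2})$. ∎

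**Theorem 12.** *Assume randomized SETH. For every $c\in(0,1)$ there is $\epsilon>0$ for which no $(c,\epsilon)$-solver exists.*

*Proof.* Choose $c_0<\min\{c/2,1/8\}$. Take $\epsilon_0<1$ from Rubinstein's theorem and $\epsilon$ from Lemma 11, and suppose a solver exists. Distance zero is detected by sorting. For each of the $O(\log N)$ values $t\ge1$, proceed as follows.

Apply Lemma 11, and stop if it reports a pair that is not far. Otherwise, compare the marked points of each set with each quarter of the other set. After padding, this gives eight instances of size $N/4$ that together contain every close pair. Recurse until the size drops to $N^{3/4}$, and then use exhaustive search.

There are $O(N^{3/8})$ instances in all, so the total error probability is $\tilde O(N^{-3/8})$. The total time is

$$\tilde O\Big(\sum_{j\ge0}8^j(N/4^j)^{2-c/2}+N^{3/8}N^{3/2}\Big)=\tilde O(N^{2-c/2}+N^{15/8}).$$

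The least $t$ for which a report or a close pair occurs approximates the minimum distance within $1+\epsilon_0$. This contradicts [15]. ∎

## 7 Conclusion

For fixed $k$ and $\epsilon$, an exactly feasible $(1+\epsilon)$-approximate solution of the Peng-Wei SDP can be computed with high probability on any weighted graph in $\tilde O(m+n^{2-c})$ arithmetic operations. This is nearly linear in the input size for dense graphs and subquadratic for sparse ones. Under randomized SETH, the exponent for sparse graphs must approach $2$ as $\epsilon\to0$, already for two clusters. The algorithm and the lower bound meet at the same task, namely finding strongly anticorrelated pairs among $n$ vectors.

We have not obtained polynomial dependence on $1/\epsilon$, and we have not treated growing $k$. It also remains open whether the optimal value, without a feasible matrix, can be approximated within $1+\epsilon$ in nearly linear time.

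## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[3] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[4] H. Cycon, R. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[5] C. Eisenach and H. Liu. Efficient, certifiably optimal clustering with applications to latent variable graphical models. arXiv:1806.00530.

[6] E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.

[7] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.

[8] S. Lattanzi, B. Moseley, S. Suri and S. Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. *SPAA*, 2011.

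[9] X. Li. Efficient first-order methods for Peng-Wei semi-definite programming with application to optimal clustering. May 2020.

[10] J.-H. Lin and J. Vitter. Approximation algorithms for geometric median problems. *Inform. Process. Lett.*, 1992.

[11] S. Ling and T. Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. arXiv:1806.11429.

[12] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

[13] J. Peng and Y. Wei. Approximating k-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.

[14] J. Renegar. Efficient first-order methods for linear programming and semidefinite programming. arXiv:1409.5832.

[15] A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

[16] D. Steurer. Fast SDP algorithms for constraint satisfaction problems. *SODA*, 2010.

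[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] Y. Zhuang, X. Chen, Y. Yang and R. Y. Zhang. Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming. arXiv:2305.18436.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
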